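# A Short Correctness Proof for Inverse Reinforcement Learning with Evaluation

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Incremental Feasibility algorithm of da Silva, Costa and Lima learns the weights of a reinforcement function in a finite Markov Decision Process from comparisons between policies. Their theorem states that, if the evaluator agrees with a linear function with non-negative normalised weights and ties between actions follow a fixed order, every returned weight vector generates a policy that is best for the evaluator. Here the algorithm is understood to stop when its constraints imply all the current answers. We give a short proof, made of one lemma on ties and one averaging step, with no division into cases and no matrix inequalities. The proof also shows that all the returned weight vectors generate the same feature expectations.**

## I. Introduction

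In Reinforcement Learning (RL) [1] a task is specified by a reinforcement function, which can be hard to write down when several objectives compete. Inverse Reinforcement Learning (IRL), as studied by Ng and Russell [2], recovers this function from optimal behaviour. Da Silva, Costa and Lima [3] introduced IRL with Evaluation (IRLE), where the agent only has access to an evaluator who compares policies. Their Incremental Feasibility algorithm keeps a convex set of candidate weight vectors, submits the policies of its vertices for comparison, and cuts the set according to the answers.

The theorem of [3] says that, for a linear evaluator and ordered tie-breaking, every weight vector that survives generates a best policy. This paper gives a simpler proof. We show that each surviving vector has the same feature expectations as some vertex. The agreement that the algorithm has checked for pairs of vertices therefore holds for all pairs of surviving vectors, and this forces them all to behave alike.

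Section II fixes the model and Section III discusses earlier arguments. Section IV states the algorithm and the theorem. Section V gives an example showing why the conventions matter, and Section VI concludes. The complete proof is in the appendix.

## II. Reinforcement Learning

Consider a Markov Decision Process (MDP) with a finite state set $\mathcal S$, a finite ordered action set $\mathcal A$, transition probabilities $T$, an arbitrary initial distribution $D$ and a discount factor $\gamma\in(0,1]$. Let $\Pi$ be the finite set of stationary deterministic policies.

### A. Features and weights

Given features $\phi:\mathcal S\times\mathcal A\to[0,1]^k$, each weight vector in
$$\Delta=\{\mathbf w\in[0,1]^k:\|\mathbf w\|_1=1\}$$
defines the reinforcement $r_{\mathbf w}(s,a)=\langle\mathbf w,\phi(s,a)\rangle$. The optimal value functions satisfy the Bellman equations [4]:
$$Q_{\mathbf w}(s,a)=r_{\mathbf w}(s,a)+\gamma\sum_{s'}T(s'|s,a)V_{\mathbf w}(s'),\qquad V_{\mathbf w}(s)=\max_aQ_{\mathbf w}(s,a).$$
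An action attaining this maximum is **best** for $\mathbf w$ at $s$. The **preferred optimal policy** $\pi_{\mathbf w}$ of [3] takes, at each state, the first best action in the order of $\mathcal A$.

For $\gamma<1$, all values are finite and $\pi_{\mathbf w}$ attains $V_{\mathbf w}$ from every state [4]. The value $\gamma=1$ is allowed whenever these two properties hold, as the definitions in [3] presuppose.

### B. Feature expectations

Following Abbeel and Ng [5], the **feature expectations** of a policy are
$$\mu(\pi)=\mathrm E\Big[\sum_{t\ge0}\gamma^t\phi(s_t,a_t)\,\Big|\,s_0\sim D,\ \pi\Big].$$
We write $\mu_{\mathbf w}=\mu(\pi_{\mathbf w})$. Since $\pi_{\mathbf w}$ is optimal,
$$\mathrm E[V_{\mathbf w}(s_0)]=\langle\mathbf w,\mu_{\mathbf w}\rangle\ge\langle\mathbf w,\mu(\pi)\rangle,\quad\forall\pi\in\Pi.\tag{1}$$

## III. Inverse Reinforcement Learning and Vertex Arguments

Ng and Russell [2] describe the reinforcement functions that make a policy $\pi$ optimal by a matrix inequality involving $(\mathbf I-\gamma\mathbf T_\pi)^{-1}$. The proof in [3], the only earlier proof of its theorem known to us, rests on an extension of that inequality. It distinguishes whether or not all the vertex policies have the same evaluation, and in each case takes convex combinations of the matrix inequalities. The second case is written out for a segment between two vertices.

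We keep one observation from that proof: at termination, a vertex policy is also optimal, from $D$, for every vertex whose own policy is ranked no higher. We apply it to just those vertices needed to represent a given weight vector. This treats interior and boundary points together.

The use of vertices to control a whole region is classical, and appears in Cheng's linear support algorithm [6]. Benabbou and Lust [7] use vertices to choose preference queries and to certify that one returned solution is optimal or nearly so. Our averaging step is also a standard device in weight set decomposition; see Przybylski *et al.* [8] and Bachtler [9, Lemma 3.7]. These results concern which solutions are optimal for which weights. In IRLE one must also control the policy that each weight vector actually selects, and Section V shows that a common optimal policy is not enough for this.

## IV. IRL with Evaluation

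### A. Formal definition

An evaluator is a function $f_e(\mu',\mu'')$ with value $1$, $0$ or $-1$ according as $\mu'$ is better than, as good as, or worse than $\mu''$.

*Definition 1 (Linear evaluator):* The evaluator is linear with weight $\mathbf w^*\in\Delta$ if
$$f_e(\mu(\pi'),\mu(\pi''))=\operatorname{sign}\langle\mathbf w^*,\mu(\pi')-\mu(\pi'')\rangle,\quad\forall\pi',\pi''\in\Pi.$$

*Definition 2 (Maximal solution):* The maximal solution of the IRLE problem is
$$W^*=\Big\{\mathbf w\in\Delta:\min_{\pi\in\Pi}f_e(\mu_{\mathbf w},\mu(\pi))=0\Big\}.$$

### B. Incremental Feasibility Algorithm

Table I restates the algorithm of [3], with two conventions made explicit.

First, some constraints are strict, so the feasible set $W$ need not be closed. Its vertex set $P_W$ means that of its closure, which is a polytope.

Second, [3] retains a constraint when it is "linearly independent" of the current system $G$. We read this as *not implied by* $G$. That reading matches the description in [3] of the retained constraints as those not yet satisfied, and it is the one used in the original proof. With independence in the sense of vector spaces the theorem would be false (Section V).

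**TABLE I. Incremental Feasibility algorithm.**

> 1. Let $G$ consist of the constraints defining $\Delta$.
> 2. Compute the feasible set $W$ of $G$ and its vertex set $P_W$.
> 3. For all distinct $\mathbf u,\mathbf v\in P_W$, query the evaluator and form the following linear constraint on $\mathbf x$:
> $$\operatorname{sign}\langle\mathbf x,\mu_{\mathbf v}-\mu_{\mathbf u}\rangle=f_e(\mu_{\mathbf v},\mu_{\mathbf u}).$$
> 4. If $G$ implies all these constraints, return $W$. Otherwise add to $G$ one that it does not imply, and go to step 2.

The inclusion in the following statement is Theorem 1 of [3]. The other conclusions come from the same argument, given in the appendix.

***Theorem 1:*** *In the model of Section II, suppose that the evaluator is linear with weight $\mathbf w^*\in\Delta$. Then the algorithm of Table I stops, and the returned set satisfies $\mathbf w^*\in W$ and*
$$W\subseteq W^*.$$
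*Moreover, every $\mathbf w\in W$ has $\mu_{\mathbf w}=\mu_{\mathbf w^*}$, and has $\pi_{\mathbf w}=\pi_{\mathbf w^*}$ if $D$ has full support.*

## V. An Example

Take one state, two actions $a<b$, $\gamma=1/2$ and
$$\phi(a)=(0,0,0),\qquad\phi(b)=(0,0,1),\qquad\mathbf w^*=(\tfrac13,\tfrac13,\tfrac13).$$
The evaluator prefers $b$, and $\pi_{\mathbf w}$ selects $b$ exactly when $w_3>0$. The vertices $\mathbf e_1,\mathbf e_2,\mathbf e_3$ of $\Delta$ select $a,a,b$. The algorithm adds the constraint $w_3>0$, finds the same vertices again, and returns $W=W^*=\{\mathbf w\in\Delta:w_3>0\}$.

### A. The constraints

The closure of $W$ contains $\mathbf e_1\notin W^*$, so the strict inequalities cannot be relaxed. Also, the normals of the initial constraints $w_i\ge0$ already span $\Re^3$. A test of independence in the sense of vector spaces would discard every answer and return $\Delta\not\subseteq W^*$.

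### B. The ties

Suppose that ties could be broken arbitrarily, with $b$ selected at $\mathbf e_1$ and $\mathbf e_2$ but $a$ selected at their midpoint. Every query would compare $b$ with itself, and the algorithm would return $\Delta$. Although $b$ is optimal throughout $\Delta$, the midpoint would select the worse action. Any proof must therefore use the tie-breaking rule.

## VI. Conclusion

For a linear evaluator and ordered tie-breaking, the correctness of the Incremental Feasibility algorithm follows from two facts. Two weight vectors that agree on how their own two policies compare have the same feature expectations. Each returned weight vector agrees in this way with some vertex. The first fact is where the dynamics of the MDP enter, and the second takes a single average.

## Appendix: Proof of Theorem 1

***Lemma 1:*** *Let $\mathbf v,\mathbf w\in\Delta$ satisfy*
$$\operatorname{sign}\langle\mathbf v,\mu_{\mathbf v}-\mu_{\mathbf w}\rangle=\operatorname{sign}\langle\mathbf w,\mu_{\mathbf v}-\mu_{\mathbf w}\rangle.$$
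*Then $\mu_{\mathbf v}=\mu_{\mathbf w}$. If $D$ has full support, then $\pi_{\mathbf v}=\pi_{\mathbf w}$.*

*Proof:* By (1), the first inner product is non-negative and the second is non-positive, so both are zero. Along a trajectory of $\pi_{\mathbf v}$ started from $D$, the usual telescoping of the Bellman equations gives
$$\sum_{t<N}\gamma^t\,\mathrm E[V_{\mathbf w}(s_t)-Q_{\mathbf w}(s_t,a_t)]\le\mathrm E\Big[V_{\mathbf w}(s_0)-\sum_{t<N}\gamma^tr_{\mathbf w}(s_t,a_t)\Big],$$
where we dropped the term $-\gamma^N\mathrm E[V_{\mathbf w}(s_N)]\le0$. The right side tends to $\langle\mathbf w,\mu_{\mathbf w}-\mu_{\mathbf v}\rangle=0$, and $V_{\mathbf w}-Q_{\mathbf w}\ge0$. Thus $\pi_{\mathbf v}$ takes a best action for $\mathbf w$ at every state it reaches with positive probability. The same holds with $\mathbf v$ and $\mathbf w$ exchanged.

At a state $s$ reached by both policies, the tie-breaking rule now gives $\pi_{\mathbf w}(s)\le\pi_{\mathbf v}(s)\le\pi_{\mathbf w}(s)$. Both policies start from $D$, so by induction on $t$ they give $(s_t,a_t)$ the same distribution. Both conclusions follow. ■

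*Proof of Theorem 1:* Each added constraint is new and is determined by a pair of policies, so the algorithm stops. All the constraints hold at $\mathbf w^*$, so $\mathbf w^*\in W$. By the stopping rule, for all $\mathbf u,\mathbf v\in P_W$,
$$\operatorname{sign}\langle\mathbf x,\mu_{\mathbf v}-\mu_{\mathbf u}\rangle\ \text{ is the same for all }\mathbf x\in W.\tag{2}$$

Fix $\mathbf w\in W$ and write it as a convex combination $\mathbf w=\sum_{\mathbf u\in U}\lambda_{\mathbf u}\mathbf u$, with $U\subseteq P_W$ and every $\lambda_{\mathbf u}>0$. Choose $\mathbf v\in U$ maximising $\langle\mathbf w,\mu_{\mathbf v}\rangle$. For each $\mathbf u\in U$, the inequality $\langle\mathbf x,\mu_{\mathbf v}-\mu_{\mathbf u}\rangle\ge0$ holds at $\mathbf x=\mathbf w$, hence on $W$ by (2), and hence at $\mathbf x=\mathbf u$ by continuity. Together with (1), this gives $\langle\mathbf u,\mu_{\mathbf v}\rangle\ge\langle\mathbf u,\mu_{\mathbf u}\rangle\ge\langle\mathbf u,\mu_{\mathbf w}\rangle$. So every term on the left of
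$$\sum_{\mathbf u\in U}\lambda_{\mathbf u}\langle\mathbf u,\mu_{\mathbf v}-\mu_{\mathbf w}\rangle=\langle\mathbf w,\mu_{\mathbf v}-\mu_{\mathbf w}\rangle$$
is non-negative, while the right side is non-positive by (1). The sum and all its terms therefore vanish, including the term $\mathbf u=\mathbf v$. Lemma 1 gives $\mu_{\mathbf w}=\mu_{\mathbf v}$.

Every point of $W$ thus has the feature expectations of a vertex, so (2) also holds for all $\mathbf u,\mathbf v\in W$. In particular, Lemma 1 applies to $\mathbf w^*$ and any $\mathbf w\in W$. It gives $\mu_{\mathbf w}=\mu_{\mathbf w^*}$, and $\pi_{\mathbf w}=\pi_{\mathbf w^*}$ if $D$ has full support. Finally, by (1),
$$f_e(\mu_{\mathbf w},\mu(\pi))=\operatorname{sign}\langle\mathbf w^*,\mu_{\mathbf w^*}-\mu(\pi)\rangle\ge0,\quad\forall\pi\in\Pi,$$
with equality at $\pi=\pi_{\mathbf w}$. Hence $\mathbf w\in W^*$. ■
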